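# Parallel speed-up of proximal splitting: sharp constants and a square-root threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oré, Mahey and Ocaña [14] built Gauss–Seidel and Jacobi versions of a relaxed splitting method and left open what a parallel implementation gains. We study that question over all methods, for the average of $m$ convex functions in high dimension. Each of $p$ processors makes one proximal call per round, and only the $N$ rounds are counted. The error is the objective gap plus $R$ times the disagreement between blocks, and a solution lies within distance $D$.

The Jacobi method with $m$ processors guarantees $DR/(2N)$. We construct a randomized pipelined version whose expected error is $(1+o(1))DR/(2N)$ as soon as $p/\sqrt m\to\infty$ and $pN/m\to\infty$. In that regime no method has a better leading constant, whatever its number of processors. The constant is out of reach when $p=o(\sqrt m)$. The upper bound extends to any coupling subspace, with a threshold depending on its coherence.

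For deterministic methods, including those which select the functions adaptively, the optimal error is asymptotic, as $N\to\infty$, to $\sqrt{((m/p)^2+2)/12}\,DR/N$ when $p\ge2$ divides $m$, and to $\sqrt{(m^2-1)/12}\,DR/N$ when $p=1$.

**Keywords** Operator splitting methods, Parallel algorithms, Oracle complexity, Variance reduction.

## 1 Introduction

This paper deals with the following model, in which $m\ge2$ convex functions are coupled by a subspace:

$$\text{Minimize } F(x):=\frac1m\sum_{i=1}^m f_i(x_i),\qquad x\in V. \tag{1}$$

Here the $f_i:\mathbb R^{d_i}\to\mathbb R\cup\{+\infty\}$ are proper convex lsc, and $V$ is a subspace of $X=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_m}$. We write $|\cdot|$ for the Euclidean norm, and give $X$ the scalar product $\langle v,w\rangle=\frac1m\sum_i v_i\cdot w_i$ with norm $\|\cdot\|$. Then $\operatorname{prox}_{\gamma F}$ acts on block $i$ as $\operatorname{prox}_{\gamma f_i}$. The orthogonal projector onto $V$ is $\Pi$. We assume that (1) has a solution $x^*$ with finite value $F^*$ and $\|x^*\|\le D$.

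The main case is the *sum model*, where all $d_i=d$ and $V=\{x_1=\dots=x_m\}$. For a given $R>0$, a point $\hat x\in X$ is assessed by

$$\operatorname{err}(\hat x):=F(\hat x)-F^*+R\operatorname{dist}(\hat x,V). \tag{2}$$

If (1) has a multiplier of norm at most $R/2$, this quantity bounds both $|F(\hat x)-F^*|$ and $\frac R2\operatorname{dist}(\hat x,V)$. If the $f_i$ are $R$-Lipschitz, it bounds $F(\Pi\hat x)-F^*$.

The classical parallel method for (1) is Spingarn's method of partial inverses [16], an instance of Douglas–Rachford splitting [6].

▶ **Relaxed Jacobi splitting (RJS).**

$$u^k=\operatorname{prox}_{\gamma F}(z^k),\qquad z^{k+1}=z^k+\rho\big(\Pi(2u^k-z^k)-u^k\big).$$

With $z^0=0$, $\rho=2$ and $\gamma=D/R$, the usual ergodic argument (see [4], or Lemma 2 below) bounds the error of the average of $u^0,\dots,u^{N-1}$ by $DR/(2N)$. Each iteration occupies $m$ processors.

Oré, Mahey and Ocaña [14] develop, for two blocks and an additional smooth term, inertial-relaxed algorithms in a Gauss–Seidel and a Jacobi version. The latter contains *RJS* for a sum of two functions. Their conclusion leaves the speed-up of parallel implementations to be determined. We address the worst-case form of that question, for any number of blocks and without the smooth term. Since a comparison of two given algorithms depends on their tuning, we compare the best possible methods.

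A *method with $p$ processors and $N$ rounds* knows $V$, $D$ and $R$. In each round it chooses at most $p$ triples $(i,v,\gamma)$, and receives for each of them $\operatorname{prox}_{\gamma f_i}(v)$ and the value of $f_i$ there. It finally returns $\hat x$. All its choices may depend on the answers of earlier rounds and, for a *randomized* method, measurably on a random seed. Other computations and communications are not counted. This covers any inertia, relaxation, adaptive step or greedy selection of the blocks.

For the sum model, $E_{\rm det}(m,p,N)$ and $E_{\rm rand}(m,p,N)$ denote the best worst-case error and the best worst-case expected error, in both cases with a supremum over the dimension $d$.

The orders of magnitude are essentially known. For Lipschitz sums and $p=1$, Woodworth and Srebro [18] showed that accuracy $\varepsilon$ costs about $mDR/\varepsilon$ deterministic calls and, up to a logarithm, $m+\sqrt m\,DR/\varepsilon$ randomized calls. Allen-Zhu's Katyusha [1] has a linear speed-up for mini-batches of size up to $\sqrt m$. See also [3] for randomized primal-dual splitting, [19] for parallel stochastic oracles and [20] for monotone inclusions.

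These results leave constant factors undetermined, so they cannot tell whether a few processors do as well as $m$. The usual route through smoothing also loses a constant. Even with exact gradients, the standard bound for the optimized gradient method [9] on a fixed Moreau envelope gives about $\sqrt2DR/N$, which is $2\sqrt2$ times the bound for *RJS*.

Exact constants are known for deterministic methods with one smooth function [5, 9], one nonexpansive map [15], or one smooth and one proximable function [7, 17]. Sharp bounds for the Douglas–Rachford iteration itself are given in [10]. We know of no earlier variance-reduced method shown to have the optimal leading constant among all randomized methods.

In summary, our main result is that, in the sum model with $p\le m$,

$$E_{\rm rand}(m,p,N)\sim\frac{DR}{2N}\qquad\text{when } \frac p{\sqrt m}\to\infty \text{ and } \frac{pN}m\to\infty .$$

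Thus a vanishing fraction of the processors achieves the full parallel rate, constant included. Deterministic methods cannot do this, and we compute their optimal constant whenever $p$ divides $m$.

In Section 2, we show how to simulate several steps of *RJS* without bias on few processors. Section 3 derives a randomized and a deterministic algorithm. Section 4 gives the lower bounds, and Section 5 states the resulting speed-ups. A combinatorial lemma is proved in the Appendix.

## 2 Deriving a pipelined Jacobi map

Sampling the blocks of *RJS* meets two difficulties. First, $z_i^k$ depends on the whole past of block $i$, which a newly assigned processor has not computed. Second, a sample which stays in place for several iterations influences the iterates, and no longer gives unbiased estimates. We treat them in turn.

### 2.1 Summarizing the past without loss

A *packet* is a triple $P=(W,U,\Lambda)$ with $W\ge0$, $U\in V$, $\Lambda>0$, and $U=0$ if $W=0$. Packets are added and multiplied by positive numbers componentwise. For $W>0$, define

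$$u(P):=\operatorname{prox}_{(\Lambda/W)F}(U/W),\qquad a(P):=\frac{U-Wu(P)}{\Lambda}\in\partial F(u(P)),$$

$$\Phi(P):=\min_{u\in X}\Big\{W(F(u)-F^*)+\frac{\|U-Wu\|^2}{2\Lambda}\Big\}=W\big(F(u(P))-F^*\big)+\frac\Lambda2\|a(P)\|^2. \tag{3}$$

For $W=0$, set $a(P)=0$ and $\Phi(P)=0$, and read every term with a factor $W$ as zero.

So $\Phi$ is a weighted Moreau envelope with a variable smoothing parameter, as in [13]. It is positively homogeneous, and one block of $a(P)$ costs one proximal call.

▶ **Lemma 1.** *For two packets $P$ and $P'=(W',U',\Lambda')$,*

$$\Phi(P+P')\le\Phi(P)+\Phi(P')-\frac{\Lambda'}2\|a(P+P')-a(P')\|^2 .$$

**Proof.** The claim is trivial if both weights vanish. Otherwise put $u=u(P+P')$ and $a=a(P+P')$, and consider the linear function

$$\mathcal L(W,U,\Lambda):=W\big(F(u)-F^*-\langle a,u\rangle\big)+\langle a,U\rangle-\frac\Lambda2\|a\|^2 .$$

Since $U'=W'u(P')+\Lambda'a(P')$, we have

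$$\Phi(P')-\mathcal L(P')=W'\big(F(u(P'))-F(u)-\langle a,u(P')-u\rangle\big)+\frac{\Lambda'}2\|a(P')-a\|^2 ,$$

and the first term is nonnegative. The same identity gives $\Phi(P)\ge\mathcal L(P)$ and $\Phi(P+P')=\mathcal L(P)+\mathcal L(P')$. ◀

We also need the standard descent inequality for *RJS*.

▶ **Lemma 2.** *Let $u=\operatorname{prox}_{\gamma F}(z)$, $\nu=(\Pi z-u)/\gamma$ and $\tilde z=z+\rho(\Pi(2u-z)-u)$, with $\rho>0$. Then $\tilde z=z+\rho\gamma(I-2\Pi)\nu$ and*

$$\frac\rho\gamma\big(F(u)-F^*\big)+\frac{\|\tilde z-x^*\|^2}{2\gamma^2}\le\frac{\|z-x^*\|^2}{2\gamma^2}-\frac{\rho(2-\rho)}2\|\nu\|^2 .$$

**Proof.** The formula for $\tilde z$ follows from $u=\Pi z-\gamma\nu$. Write $z-x^*=s+\gamma b$ with $s\in V$ and $b\in V^\perp$. Then $b+\nu\in\partial F(u)$ and $u-x^*=s-\gamma\nu$, so

$$F(u)-F^*\le\langle b+\nu,s-\gamma\nu\rangle=-\langle(I-2\Pi)\nu,z-x^*\rangle-\gamma\|\nu\|^2 .$$

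It remains to expand $\|\tilde z-x^*\|^2$, using that $I-2\Pi$ is an isometry. ◀

### 2.2 An unbiased simulation of several Jacobi steps

Let $v^{[i]}$ be $v$ with all blocks but the $i$-th set to zero. The *coherence* of $V$ is the smallest $\kappa\ge1$ such that $\|\Pi v^{[i]}\|^2\le\frac\kappa m\|v^{[i]}\|^2$ for all $v$ and $i$. In the sum model, $\kappa=1$.

For $n$ independent uniform indices $i_1,\dots,i_n$, put $\widehat\Pi v:=\frac mn\sum_l\Pi v^{[i_l]}\in V$. For fixed $v$,

$$\mathbb E\,\widehat\Pi v=\Pi v,\qquad \mathbb E\|\widehat\Pi v-\Pi v\|^2\le\frac mn\sum_i\|\Pi v^{[i]}\|^2\le\tau\|v\|^2,\qquad \tau:=\frac\kappa n. \tag{4}$$

Fix $\gamma>0$ and integers $K,n\ge1$ with $64K^2\tau\le1$, and set

$$\rho:=2-64K^2\tau\in[1,2[,\qquad \lambda:=16K\tau\in\,]0,1[,\qquad \delta:=\rho/\gamma. \tag{5}$$

▶ **Pipelined phase.** The inputs are a packet $P=(W,U,1)$, a point $x\in V$ and a stored vector $c\in X$. Put $z^\circ=x+\gamma(c-\Pi c)$ and draw independent copies $\widehat\Pi_0,\dots,\widehat\Pi_{K+1}$ of $\widehat\Pi$. Define

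$$g=a(P),\qquad \hat g=\Pi c+\widehat\Pi_0(g-c),\qquad z^0=x+\gamma(g-\hat g).$$

**For** $k=0,\dots,K-1$ **do**

$$\begin{aligned} u^k&=\operatorname{prox}_{\gamma F}(z^k)\\ w^k&=x+\widehat\Pi_{k+1}(2u^k-z^k-2x+z^\circ)\\ z^{k+1}&=z^k+\rho(w^k-u^k)\end{aligned}$$

**end for**

The outputs are $x^+=x+\widehat\Pi_{K+1}(z^K-z^\circ)$ and $P^+=(W+K\delta,U^+,1)$, where

$$U^+=U-\hat g+\delta\sum_{k<K}w^k+\frac{x-x^+}\gamma .$$

The vectors $g$, $u^k$ and $z^k$ are defined for all $m$ blocks, but they are never computed in full. Assign one processor to each of the $(K+2)n$ sampled indices. A processor holding the index $i$ computes $g_i,u_i^0,u_i^1,\dots$ from the broadcast estimates $\hat g,w^0,\dots$. Its group remains silent until its own estimate is required, and reports only once.

The phase therefore takes $K+1$ rounds on $(K+2)n$ processors, and *each $\widehat\Pi_j$ is independent of the vector to which it is applied*.

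▶ **Proposition 3.** *For fixed inputs,*

$$\mathbb E\Big[\Phi(P^+)+\frac{\|x^+-x^*\|^2}{2\gamma^2}\Big]\le\Phi(P)+\frac{\|x-x^*\|^2}{2\gamma^2}+\frac\lambda2\|a(P)-c\|^2 .$$

**Proof.** Put $\sigma=\|g-c\|$ and $\nu^k=(\Pi z^k-u^k)/\gamma$, and let

$$s_k:=\gamma^{-1}\big(\mathbb E\|z^k-z^\circ\|^2\big)^{1/2},\qquad \beta_k:=\big(\mathbb E\|\nu^k\|^2\big)^{1/2}.$$

We have $z^0=x+\gamma(g-\Pi g)+\gamma(\Pi g-\hat g)$. By (4), $s_0^2\le(1+\tau)\sigma^2$ and

$$\frac{\mathbb E\|z^0-x^*\|^2}{2\gamma^2}\le\frac{\|x-x^*\|^2}{2\gamma^2}+\frac{\|g\|^2}2+\frac{\tau\sigma^2}2. \tag{6}$$

Since $\Pi z^\circ=x$, the error $\zeta^k:=w^k-\Pi(2u^k-z^k)$ has conditional mean zero. Moreover,

$$2u^k-z^k-2x+z^\circ=(2\Pi-I)(z^k-z^\circ)-2\gamma\nu^k,$$

so that $\mathbb E\|\zeta^k\|^2\le\tau\gamma^2(s_k+2\beta_k)^2$. Now $z^{k+1}$ is the exact Jacobi step from $z^k$ plus $\rho\zeta^k$. Lemma 2 and $\rho\le2$ give

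$$s_{k+1}^2\le(1+4\tau)(s_k+2\beta_k)^2, \tag{7}$$

$$\mathbb E\Big[\delta\big(F(u^k)-F^*\big)+\frac{\|z^{k+1}-x^*\|^2-\|z^k-x^*\|^2}{2\gamma^2}\Big]\le2\tau(s_k+2\beta_k)^2-\frac{\rho(2-\rho)}2\beta_k^2. \tag{8}$$

To bound $\Phi(P^+)$, let $Y:=Wu(P)+\delta\sum_ku^k=U-g+\delta\sum_ku^k$. Summing the updates of $z^k$ shows that $U^+-Y=(z^K-x^+)/\gamma$. Taking $u=Y/(W+K\delta)$ in (3) and using convexity, we get

$$\Phi(P^+)\le W\big(F(u(P))-F^*\big)+\delta\sum_k\big(F(u^k)-F^*\big)+\frac{\|z^K-x^+\|^2}{2\gamma^2}. \tag{9}$$

The error $x^+-\Pi z^K$ lies in $V$ and has conditional mean zero. Hence (4) yields

$$\mathbb E\big[\|z^K-x^+\|^2+\|x^+-x^*\|^2\big]\le\mathbb E\|z^K-x^*\|^2+2\tau\gamma^2s_K^2. \tag{10}$$

Combining (6) and (8)–(10), it remains to prove that

$$\tau\Big(\frac{\sigma^2}2+2\sum_{k<K}(s_k+2\beta_k)^2+s_K^2\Big)\le\frac\lambda2\sigma^2+\frac{\rho(2-\rho)}2\sum_{k<K}\beta_k^2. \tag{11}$$

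Let $B:=\sigma+2\sum_k\beta_k$. We have $(1+4\tau)^{K+1}\le e^{8K\tau}\le e^{1/8}\le\frac87$. By (7), each $(s_k+2\beta_k)^2$, as well as $s_K^2$, is then at most $\frac87B^2$. The left side of (11) is thus at most

$$\tfrac87\big(2K+\tfrac32\big)\tau B^2\le4K\tau B^2\le8K\tau\sigma^2+32K^2\tau\sum_k\beta_k^2 .$$

By (5), $8K\tau=\lambda/2$ and $32K^2\tau\le\rho(2-\rho)/2$. ◀

## 3 Splitting algorithms for $p$ processors

From now on, $r:=\lceil m/p\rceil$ is the number of rounds needed to call every function once.

### 3.1 A randomized algorithm in the Jacobi version

The last term of Proposition 3 is exactly what Lemma 1 gains when a packet $Q$, with $a(Q)=c$ and third component $\lambda$, is merged into the current one. The stored vector $c$ is a control variate in the sense of [8]. Paying for its variance by a step towards the stored point is the idea of Katyusha [1], which we apply here to the point and the smoothing parameter together.

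▶ **Pipelined Jacobi splitting (PJS).** Choose $K$ such that $n:=\lfloor p/(K+2)\rfloor\ge64\kappa K^2$, and take the parameters (5) with $\gamma=D/(R\sqrt{1+r\lambda})$.

Initialization: $x=0$, $M=(0,0,1-\lambda)$ and $Q=(0,0,\lambda)$.

**Repeat** $J$ times the following epoch:

- Compute and store $c=a(Q)$.
- For $j=1,\dots,r$, run a pipelined phase with inputs $(M+Q,x,c)$, then set $x\leftarrow x^+$, $M\leftarrow(1-\lambda)P^+$ and $Q_j\leftarrow\lambda P^+$.
- Set $Q\leftarrow\frac1r\sum_jQ_j$.

Return $\hat x=u(M+rQ)$.

▶ **Proposition 4.** *For any coupling subspace, PJS uses at most $Jr(K+2)$ rounds on $p$ processors, and*

$$\mathbb E\operatorname{err}(\hat x)\le\frac{DR\sqrt{1+r\lambda}}{\rho KrJ}. \tag{12}$$

**Proof.** An epoch takes $r+r(K+1)$ rounds. In the first one, $c=0$ needs no call, which leaves $r$ rounds for computing $\hat x$.

By Proposition 3, Lemma 1 and homogeneity, each phase satisfies, conditionally on the past,

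$$\mathbb E\Big[\Phi\big((1-\lambda)P^+\big)+\Phi(Q_j)+\frac{\|x^+-x^*\|^2}{2\gamma^2}\Big]\le\Phi(M)+\Phi(Q)+\frac{\|x-x^*\|^2}{2\gamma^2}.$$

Sum over $j$ and use the subadditivity of $\Phi$. The expectation of $\Phi(M)+r\Phi(Q)+\|x-x^*\|^2/(2\gamma^2)$ therefore does not increase from one epoch to the next. So the final packet $M+rQ=(W,U,\Lambda)$ satisfies $\mathbb E\,\Phi(M+rQ)\le D^2/(2\gamma^2)$.

Each phase adds $K\delta$ to the total weight, so $W=JrK\rho/\gamma$, while $\Lambda=1-\lambda+r\lambda\le1+r\lambda$. Since $U\in V$,

$$\Phi(M+rQ)\ge W\big(F(\hat x)-F^*\big)+\frac{W^2\operatorname{dist}(\hat x,V)^2}{2\Lambda}\ge W\operatorname{err}(\hat x)-\frac{\Lambda R^2}2 .$$

Taking expectations and substituting $\gamma$ gives (12). ◀

### 3.2 A deterministic algorithm between the Gauss–Seidel and Jacobi versions

We now consider the sum model with $1\le p\le m$ and $N\ge r$. After scaling, $D=R=1$. Distribute the functions as evenly as possible, processor $k$ receiving $m_k$ of them, and define $c_{m,p}>0$ by

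$$c_{m,1}^2:=\frac{m^2-1}{12},\qquad c_{m,p}^2:=\frac1{12m}\sum_{k=1}^pm_k(m_k^2+2)\quad(p\ge2). \tag{13}$$

Each processor visits its functions cyclically, and we extend this order periodically to all rounds $t\in\mathbb Z$. Put

$$\varepsilon:=\frac{c_{m,p}}{N+1-r},\qquad \theta(s):=\min\Big\{1,\max\Big\{0,\frac{s-r/2}{N+1-r}\Big\}\Big\}.$$

For a function $i$ of processor $k$, let $t_i(t)$ be the last round $\le t$ in which it is visited, and set

$$h_i^t:=\theta\big(t_i(t)+m_k/2\big),\qquad \delta_i^t:=h_i^t-h_i^{t-1}\ge0 .$$

Then $h_i^0=0$ and $h_i^N=1$, and $\delta_i^t=0$ unless $i$ is visited in round $t$. The algorithm maintains a primal-dual estimate function, in the manner of [12].

▶ **Balanced cyclic splitting (BCS).** On $\mathbb R^d\times V^\perp$, let $\Psi_0(y,b)=-\frac\varepsilon2(|y|^2+\|b\|^2)$.

**For** $t=1,\dots,N$ **do**

- Take a maximizer $(y^t,b^t)$ of $\Psi_{t-1}$.
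- For each $i$ with $\delta_i^t>0$, using the step $\gamma_i=\gamma_i^t$ specified in the proof below, compute

$$u_i^t=\operatorname{prox}_{\gamma_if_i}(y^t+\gamma_ib_i^t),\qquad a_i^t=b_i^t+(y^t-u_i^t)/\gamma_i .$$

- Set $\Psi_t(y,b)=\Psi_{t-1}(y,b)+\frac1m\sum_i\delta_i^t(u_i^t-y)\cdot(a_i^t-b_i)$.

**end for**

Return $\hat x_i=\sum_t\delta_i^tu_i^t$.

▶ **Proposition 5.** *There are steps $\gamma_i^t>0$, independent of the functions, for which BCS is well defined and $\operatorname{err}(\hat x)\le\varepsilon$.*

**Proof.** The quadratic part of $\Psi_t$ is $-\mathcal Q_t$, where

$$\mathcal Q_t(y,b)=\frac\varepsilon2(|y|^2+\|b\|^2)-\frac1m\sum_ih_i^t\,y\cdot b_i .$$

We first choose the steps so that, on $\mathbb R^d\times V^\perp$,

$$\frac1m\sum_i\delta_i^t\frac{|y+\gamma_ib_i|^2}{4\gamma_i}\le\mathcal Q_{t-1}(y,b). \tag{14}$$

Suppose $p\ge2$, and let $\ell_i:=\max\{|h_i^{t-1}-\theta(t)|,|h_i^t-\theta(t)|\}$. The Lipschitz constant of $\theta$ gives

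$$\frac1m\sum_i\ell_i^2\le\frac1{m(N+1-r)^2}\sum_k\Big[\frac{m_k^2}4+\sum_{j=1}^{m_k-1}\Big(\frac{m_k}2-j\Big)^2\Big]=\varepsilon^2 .$$

When $\ell_i>0$, take $\gamma_i=\varepsilon/\ell_i$ and write $G_\pm=|y\pm\gamma_ib_i|^2/(4\gamma_i)$. Then $y\cdot b_i=G_+-G_-$, and

$$\big(h_i^{t-1}-\theta(t)\big)\,y\cdot b_i+\delta_i^tG_+\le\ell_i(G_++G_-)=\frac{\ell_i^2}{2\varepsilon}|y|^2+\frac\varepsilon2|b_i|^2 .$$

Blocks with $\ell_i=0$ contribute nothing. Averaging over $i$ and using $\sum_ib_i=0$ proves (14).

Suppose $p=1$. It suffices to treat $d=1$. The entries of each $h^t$ are images under $\theta$ of $m$ numbers with unit spacing, so their standard deviation is at most $\varepsilon$. Hence every $\mathcal Q_t$ is nonnegative, which settles the rounds without a call.

If $\delta:=\delta_i^t>0$, minimize $\frac12(\mathcal Q_{t-1}+\mathcal Q_t)$ over the other entries of $b\in V^\perp$. This leaves a form

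$$q_1y^2+2q_2yb_i+q_3b_i^2\ge\frac\delta{2m}|yb_i|,$$

so that $\sqrt{q_1q_3}\ge|q_2|+\frac\delta{4m}$. With $\gamma_i=\sqrt{q_3/q_1}$, the form is at least $\frac\delta{4m}(y^2/\gamma_i+\gamma_ib_i^2)$, which gives (14).

We now show by induction that $\Psi_t\le0$. If $\Psi_{t-1}\le0$, this quadratic function attains its maximum, and $\Psi_{t-1}(y,b)\le-\mathcal Q_{t-1}(y-y^t,b-b^t)$. Since $u_i^t+\gamma_ia_i^t=y^t+\gamma_ib_i^t$, we also have

$$(u_i^t-y)\cdot(a_i^t-b_i)\le\frac{|y-y^t+\gamma_i(b_i-b_i^t)|^2}{4\gamma_i}.$$

So (14) implies $\Psi_t\le0$.

Finally, write $x^*=(y^*,\dots,y^*)$. As $a_i^t\in\partial f_i(u_i^t)$, every $b\in V^\perp$ with $\|b\|\le1$ satisfies

$$F(\hat x)-F^*-\langle b,\hat x\rangle\le\Psi_N(y^*,b)+\frac\varepsilon2(|y^*|^2+\|b\|^2)\le\varepsilon .$$

Maximizing over $b$ gives the result. ◀

## 4 Lower bounds for the sum model

Throughout the proofs of this section, $D=R=1$.

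### 4.1 Randomized methods

We use a chain whose links are shared out among the functions [2, 18], hidden by a random rotation and a small slack as in [18]. Our purpose is to keep track of the constants.

▶ **Proposition 6.** *Let $p,N\ge1$.*

a. *For $d$ large enough, every randomized method has an instance with $R$-Lipschitz functions on which*

$$\mathbb E\operatorname{err}(\hat x)\ge\mathbb E\,F(\Pi\hat x)-F^*\ge\Big(1-\frac1m\Big)\frac{DR}{2(N+2)} .$$

b. *If $\omega_1,\omega_2,\dots$ are independent and uniform on $[0,1]$, then for every integer $L\ge1$,*

$$E_{\rm rand}(m,p,N)\ge\frac{DR}{L\sqrt{2m}}\;\mathbb P\Big(\omega_1+\dots+\omega_L>\frac{pN}{m-1}\Big).$$

**Proof.** Fix $L$ and a small $\eta>0$. Let $O_1,\dots,O_L\subset\{1,\dots,m\}$ be possibly random sets of common size $k$, with $O_l\cap O_{l+1}=\emptyset$. Independently, draw a uniformly random orthonormal family $e_1,\dots,e_L$ in $\mathbb R^d$. Define

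$$\ell_1(y)=L^{-1/2}-e_1\cdot y,\qquad \ell_l(y)=(e_{l-1}-e_l)\cdot y-2\eta\quad(2\le l\le L),$$

$$C_i=\{y:\ |y|\le1,\ \ \ell_l(y)\le0\text{ whenever }i\in O_l\}.$$

All these sets contain $L^{-1/2}\sum_le_l$. We take for $f_i$ either the distance to $C_i$ or its indicator function. In both cases $F^*=0$, and the answer to a call is determined by the projection of the query point onto $C_i$.

Consider an auxiliary run with a counter $Z$, initially $0$. In a round which starts with $Z=j$, a call on $i$ is answered as if the constraints $\ell_l$ with $l>j+1$ were absent. The counter then increases by one if $j<L$ and some called index belongs to $O_{j+1}$.

Condition on the seed and on the sets $O_l$. By induction, the event that a round starts with $Z=j$, and the calls made on that event, depend only on $e_1,\dots,e_j$. The projection $y$ used for a call on $i$ lies in the unit ball. It depends only on $e_1,\dots,e_{j'}$, where $j'=j+1$ if $i\in O_{j+1}$ and $j'=j$ otherwise.

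Since consecutive sets $O_l$ are disjoint, the omitted constraints of $C_i$ involve only vectors $e_l$ with $l>j'$. For each of them, Chebyshev's inequality bounds the conditional probability of $|e_l\cdot y|>\eta$ by $1/(\eta^2(d-L))$. If none of these events occurs, then $y\in C_i$ and $y$ is the true projection.

Let $\bar y$ be the projection onto the unit ball of the mean of the blocks of $\hat x$. This projection does not increase the distance to any $C_i$. When the auxiliary run ends with $Z<L$, the same estimate applies to $e_L\cdot\bar y$.

Therefore, with probability at least $\mathbb P(Z<L)-o(1)$ as $d\to\infty$, uniformly over methods, the true run coincides with the auxiliary one and

$$\sum_l\ell_l(\bar y)_+\ge\Delta:=L^{-1/2}-2L\eta .$$

The linear constraints of one set $C_i$ have orthogonal normals of squared norm at most $2$. Hence

$$\operatorname{dist}(\bar y,C_i)^2\ge\frac12\sum_{l:\,i\in O_l}\ell_l(\bar y)_+^2. \tag{15}$$

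a. Use the distance functions and $L=N+1$, so that $Z<L$ always. Let the $O_l$ alternate between two disjoint sets of size $k=\lfloor m/2\rfloor$. Each $C_i$ has at most $(L+1)/2$ linear constraints. By (15) and the Cauchy–Schwarz inequality, $F(\Pi\hat x)\ge k\Delta/(m\sqrt{L+1})$ on the above event, and $F\ge0$ always. Since $\sqrt{L(L+1)}<N+2$, the claimed bound holds on average over instances for $\eta$ small and $d$ large. It thus holds for one instance.

b. Use the indicator functions and $k=1$. The element of $O_1$ is uniform, and that of $O_{l+1}$ is uniform outside $O_l$. The error is nonnegative, and it is infinite unless every $\hat x_i\in C_i$. On the above event, (15) gives $\operatorname{err}(\hat x)\ge\Delta/\sqrt{2mL}$.

Continue the auxiliary run cyclically after round $N$, and let $T_l$ be the number of rounds starting with $Z=l-1$. Given the seed, the vectors $e_j$ and $O_1,\dots,O_{l-1}$, the times $T_1,\dots,T_{l-1}$ are fixed. So is the sequence of calls made until $O_l$ is hit. The conditional probability of $T_l\le s$ is then at most $ps/(m-1)$.

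Thus $\sum_lT_l$ stochastically dominates $\frac{m-1}p\sum_l\omega_l$. As $Z<L$ after round $N$ means $\sum_lT_l>N$, we conclude by letting $d\to\infty$ and $\eta\to0$. ◀

### 4.2 Deterministic methods

Here we use a resisting oracle [11]. It must work without knowing which functions will be called later.

▶ **Proposition 7.** *Let $1\le p\le m$ and let $q$ be the remainder of $m$ modulo $p$. Then*

$$E_{\rm det}(m,p,N)\ge\Big(c_{m,p}^2-\frac{q(p-q)}{4pm}\Big)^{1/2}\frac{DR}N .$$

**Proof.** Take $d$ large and $\xi,\eta>0$ with $N\xi^2+\eta^2=1$. In round $t$, let $G_t$ be a set of exactly $p$ indices containing those called. Choose a three-dimensional subspace $H_t$, orthogonal to $H_1,\dots,H_{t-1}$ and to all query points of rounds $1,\dots,t$. Choose unit vectors $e_t$ and $n_i^t$, $i\in G_t$, in $H_t$ as follows:

- If $p=1$, then $n_i^t=-e_t$.
- If $p\ge2$, then the $n_i^t$ are orthogonal to $e_t$ and sum to zero.

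Put $n_i^t=0$ for $i\notin G_t$. After the output, choose a unit vector $e_{N+1}$ orthogonal to all the $H_t$, all query points and all $\hat x_i$. Define

$$y^*=\xi\sum_{t\le N}e_t+\eta e_{N+1},\qquad v_i^t=\xi\Big(\sum_{s<t}e_s+\frac{e_t-n_i^t}2\Big)\quad(i\in G_t).$$

Let $f_i$ be the indicator function of $C_i:=\operatorname{conv}(\{y^*\}\cup\{v_i^t:i\in G_t\})$. Then $y^*$ is a solution of norm one.

We check that the answers of round $t$ do not depend on later choices. Let $\pi$ be the orthogonal projector onto $H_1+\dots+H_{t-1}+\mathbb R(e_t-n_i^t)$. It fixes $v_i^s$ for $s\le t$, and sends $y^*$ and the later $v_i^s$ to $v_i^t$. For $y\in C_i$, the vector $y-\pi y$ is orthogonal to $\pi y$ and to the query point. The projection onto $C_i$ is therefore the projection onto the convex hull of the $v_i^s$ with $s\le t$, which are already defined.

If the error is finite, then $\hat x_i\in C_i$. Since $\hat x_i\perp e_{N+1}$, it is a convex combination $\sum_t\delta_i^tv_i^t$, with $\delta_i^t=0$ for $i\notin G_t$. Put $h_i^t=\sum_{s\le t}\delta_i^s$ and $\bar h^t=(h^{t-1}+h^t)/2$. The component of $\hat x_i$ in $H_t$ is

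$$\xi\big((1-\bar h_i^t)e_t-\tfrac12\delta_i^tn_i^t\big). \tag{16}$$

Write $\operatorname{sd}$ for the root mean square deviation of $m$ numbers or vectors from their mean.

If $p=1$, (16) equals $\xi(1-h_i^{t-1})e_t$. Lemma 10, applied to $h^0,\dots,h^N$, gives $\sum_t\operatorname{sd}(h^{t-1})\ge c_{m,1}$. Hence

$$\operatorname{err}(\hat x)^2=\xi^2\sum_{t=1}^N\operatorname{sd}(h^{t-1})^2\ge\frac{\xi^2}Nc_{m,1}^2 .$$

If $p\ge2$, orthogonality and the Cauchy–Schwarz inequality give

$$\operatorname{err}(\hat x)^2\ge\frac{\xi^2}N\Big[\Big(\sum_t\operatorname{sd}(\bar h^t)\Big)^2+\frac14\Big(\sum_t\operatorname{sd}(\delta^tn^t)\Big)^2\Big]. \tag{17}$$

The vector $n^t$ lies in $V^\perp$ and has norm $\sqrt{p/m}$. Testing against it gives $\operatorname{sd}(\delta^tn^t)\ge\sqrt{m/p}\,\frac1m\sum_i\delta_i^t$. So the second sum in (17) is at least $\sqrt{m/p}$.

For the first sum, keep only the $m-p$ entries $(h_i^t)_{i\notin G_t}$ of $\bar h^t$. They all equal $0$ for $t=1$ and $1$ for $t=N$. For every level $s$,

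$$\#\{i\notin G_{t+1}:h_i^{t+1}>s\}\le\#\{i:h_i^t>s\}\le\#\{i\notin G_t:h_i^t>s\}+p .$$

Lemma 10 applies with $n=m-p$, whose residue classes have sizes $m_k-1$. The bracket in (17) is thus at least

$$\frac1{12m}\sum_km_k(m_k-1)(m_k-2)+\frac m{4p}=c_{m,p}^2-\frac{\sum_km_k^2-m^2/p}{4m}=c_{m,p}^2-\frac{q(p-q)}{4pm}.$$

In both cases, letting $\eta\to0$ gives $\xi^2\to1/N$ and the result. ◀

## 5 Resulting speed-ups

▶ **Theorem 8.** *There is an absolute constant $C$ such that the following holds for $1\le p\le m$ and $pN\ge Cm$.*

a. *For any coupling subspace of coherence $\kappa$, if $p^2\ge C\kappa m$, then PJS can be tuned to achieve, within $N$ rounds,*

$$\mathbb E\operatorname{err}(\hat x)\le\frac{DR}{2N}\Big[1+C\Big(\frac{\kappa m}{p^2}\Big)^{1/4}+C\Big(\frac m{pN}\Big)^{1/2}\Big].$$

b. *In the sum model, suppose that $pN/m\to\infty$. If $p/\sqrt m\to\infty$, then*

$$E_{\rm rand}(m,p,N)=(1+o(1))\frac{DR}{2N}.$$

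*If instead $m\to\infty$ and $p\le\alpha\sqrt m$ for a fixed $\alpha$, then $\liminf\frac{2N}{DR}E_{\rm rand}(m,p,N)\ge\frac1{\alpha\sqrt2}$.*

c. *In the sum model,*

$$\frac1C\Big(1+\frac{\sqrt m}p\Big)\frac{DR}N\le E_{\rm rand}(m,p,N)\le C\Big(1+\frac{\sqrt m}p\Big)\frac{DR}N .$$

**Proof.**

a. Let $\chi=p^2/(\kappa m)$, and take

$$K=\big\lfloor\min\{\chi^{1/4},(pN/m)^{1/2}\}\big\rfloor,\qquad J=\big\lfloor N/(r(K+2))\big\rfloor .$$

For $C$ large, $K\ge128$. Since $p\le m$, we have $p\ge\kappa\chi\ge\kappa K^4$ and $r\le2m/p$. Hence $n\ge p/(2K)$, and

$$64K^2\tau\le\frac{128}K\le1,\qquad r\lambda\le\frac{64K^2}\chi\le\frac{64}{K^2},\qquad \frac{r(K+2)}N\le\frac3K .$$

So (12) equals $(1+O(1/K))DR/(2N)$.

b. The first hypotheses force $m\to\infty$ and $N\to\infty$. Combine part a, for $\kappa=1$, with Proposition 6a. For the second claim, take $L=\lceil(2+\epsilon)pN/(m-1)\rceil$ in Proposition 6b. The probability tends to $1$ by the law of large numbers, and $\epsilon>0$ is arbitrary.

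c. In Proposition 6b, take $L=\lceil2pN/(m-1)\rceil\le3pN/(m-1)$. The probability is at least $1/2$ by symmetry, so $E_{\rm rand}\ge\sqrt m\,DR/(17pN)$. Together with Proposition 6a, this gives the lower bound.

For $p\ge192$, Proposition 4 with $K=1$ and $J=\lfloor N/(3r)\rfloor$ gives the upper bound $6\sqrt{1+128m/p^2}\,DR/N$. For $p<192$, run the algorithm designed for $192$ processors and simulate each of its rounds in at most $192$ rounds. Proposition 4 does not require $p\le m$, and this changes only the constant. ◀

Since Proposition 6a uses Lipschitz functions, the first claim of part b also holds for the plain objective gap on $R$-Lipschitz sums, which is the setting of [18]. The order in part c is the one expected from [1, 18]. The new information lies in parts a and b.

Propositions 5 and 7 give the deterministic counterpart.

▶ **Theorem 9.** *In the sum model, let $1\le p\le m$, $N\ge\lceil m/p\rceil$ and $q=m\bmod p$. With $c_{m,p}$ defined by (13),*

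$$\Big(c_{m,p}^2-\frac{q(p-q)}{4pm}\Big)^{1/2}\frac{DR}N\le E_{\rm det}(m,p,N)\le\frac{c_{m,p}\,DR}{N+1-\lceil m/p\rceil}.$$

*In particular, if $p\ge2$ divides $m$, the ratio between the optimal numbers of rounds for one and for $p$ processors tends, as the target error goes to zero, to*

$$\frac{c_{m,1}}{c_{m,p}}=\sqrt{\frac{m^2-1}{(m/p)^2+2}} .$$

For $p=m$ the two bounds coincide, so *RJS* with $\rho=2$ and averaging is exactly optimal among deterministic methods, for every $N$. No inertial term can improve its worst-case error in the sum model. This agrees with the numerical observation in [14] that relaxation matters more than inertia.

The speed-up of the fully parallel method over the best sequential deterministic one is $\sqrt{(m^2-1)/3}$. For a sum of two functions it equals $1$: evaluating the two proximal maps simultaneously brings asymptotically nothing.

## 6 Conclusions

For sums of convex functions in high dimension, we have compared all proximal methods by their number of parallel rounds. Deterministic methods need nearly all $m$ processors to approach the Jacobi bound $DR/(2N)$, and their loss is given exactly when $p$ divides $m$. With randomization and a growing number of passes over the functions, any $p\gg\sqrt m$ attains that bound to first order, and no number of processors improves on it. This is achieved by summarizing the local memories without loss and then simulating consecutive Jacobi steps in a pipeline.

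The optimal randomized constant for $p=O(\sqrt m)$ remains undetermined, and Theorem 9 leaves a small gap when $p$ does not divide $m$. The constant $C$ of Theorem 8 is large and has not been optimized, and communication costs are not counted, so we make no claim about running times at moderate $m$. Forward steps on a smooth term, as in [14], are not covered.

## Appendix

We prove here the combinatorial result used in Proposition 7.

▶ **Lemma 10.** *Let $y^0,\dots,y^T\in[0,1]^n$ with $y^0=0$ and $y^T=\mathbf 1$. Suppose that, for every $s\in\,]0,1[$, the number $N_s(t)$ of entries of $y^t$ exceeding $s$ satisfies $N_s(t+1)\le N_s(t)+p$. Let $n_1,\dots,n_p$ be the sizes of the residue classes modulo $p$ in $\{1,\dots,n\}$. Then, for the Euclidean distance,*

$$\sum_t\operatorname{dist}(y^t,\mathbb R\mathbf 1)\ge\Big(\frac1{12}\sum_kn_k(n_k^2-1)\Big)^{1/2}.$$

**Proof.** Define

$$w_j:=\frac12\Big(\Big\lfloor\frac{n-j}p\Big\rfloor-\Big\lfloor\frac{j-1}p\Big\rfloor\Big)\quad(1\le j\le n),$$

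and $w_j=0$ for other integers $j$. The sequence $w_1,\dots,w_n$ is nonincreasing. On class $k$ it runs from $(n_k-1)/2$ to $-(n_k-1)/2$ by unit steps. So it sums to zero on each class, and the right side of the claim is $|w|$. We may assume $w\ne0$.

Let $\varphi(l):=\sum_{j\le l}w_j$. This function is nonnegative and vanishes outside $]0,n[$. It is nondecreasing up to some $l^*\in[0,n]$ and nonincreasing afterwards. Denoting by $y^t_{(j)}$ the entries in decreasing order, we have

$$|w|\operatorname{dist}(y^t,\mathbb R\mathbf 1)\ge\sum_jw_jy^t_{(j)}=\int_0^1\varphi(N_s(t))\,ds .$$

It is therefore enough to show that $\sum_t\varphi(N_s(t))\ge|w|^2$ for each $s$.

Put $S(l):=\sum_{j\in\mathbb Z}\varphi(l+jp)$. The difference $S(l)-S(l-1)$ is the sum of $w$ over a class, hence zero. Since $j+pw_j$ is constant on each class in $\{1,\dots,n\}$, we obtain, for every $l$,

$$S(l)=\frac1p\sum_{l'=0}^n\varphi(l')=-\frac1p\sum_jjw_j=|w|^2 .$$

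The successive record values $0=l_0<\dots<l_I=n$ of $N_s$ have increments at most $p$. Let $l_a$ be the first one with $l_a\ge l^*$. The monotonicity of $\varphi$ on each side of $l^*$ gives $\varphi(l_{a+j})\ge\varphi(l_a+jp)$ whenever $0\le a+j\le I$. For the other values of $j$, $\varphi(l_a+jp)=0$. As $\varphi\ge0$,

$$\sum_t\varphi(N_s(t))\ge\sum_{j=0}^I\varphi(l_j)\ge S(l_a)=|w|^2 . \qquad ◀$$
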